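# Learning Optimal Feedback for Convex Systems with Decision-Dependent Noise of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise in a system depends on the control, alternately estimating the noise and re-solving the control problem can settle on a control that is far from optimal. We give a refinement method that approaches the optimum over all feedback policies. It applies to known dynamics driven by unobserved variables that are independent across time and have arbitrary unknown laws on a known set. For each realization of these variables, the loss must be bounded, Lipschitz and convex in the inputs. This covers linear systems with convex Lipschitz costs and bounded multiplicative noise, with no small-gain condition. The key result is that a noise model that predicts well along the trajectories of its own entropy-regularized controller yields a globally near-optimal controller. Consequently, the number of trajectories needed is polynomial in the horizon, the input dimension, the metric entropy of the noise set and the inverse relative accuracy. We also obtain a near-optimal distribution-free bound on the loss. The sample complexity can become exponential if either convexity or independence is dropped. Our bounds count trajectories, not computation.

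## I. Introduction

A controller often changes the disturbance that it faces. Actuator errors grow with the input, and uncertain coefficients multiply the state. Data collected under one controller then say little about another, which makes it hard to find the best controller without a parametric noise model.

Zhang, Ratliff and Dong [1] posed this problem in a distribution-free form. Their method alternates between building confidence sets for the noise and solving a robust open-loop problem. If the decision dependence is weak and the worst-case disturbances align, it converges to a *performatively stable* control. Their real target is the *performatively optimal* control, which they reach only up to an error that does not vanish with more data. They leave closed-loop control open.

We address optimality and feedback together, for systems whose loss is convex in the inputs once an underlying latent noise is fixed. Our method maintains a law for the latent noise. In each iteration it computes the entropy-regularized optimal policy for that law, runs the policy once, and reweights the law by the observed prediction errors. Under the assumptions of Section IV, the average expected excess loss after $K$ runs is at most
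$$8MTd^{2/3}(H/K)^{1/6}.$$
Here $T$ is the horizon, $d$ is the total input dimension, $M$ is the scale of the loss, and $H$ is a log-covering number of the noise set. The benchmark is the best nonlinear, history-dependent feedback policy. The method does not identify the noise law. Indeed, predicting the loss of every control can require exponentially many runs.

Much of the work on performativity concerns stable points, following [2]. In [3], the authors carry conformal guarantees across open-loop updates and prove convergence under a contraction condition. Equilibrium guarantees for scenario optimization and conformal prediction appear in [4] and [5]. In [6], stable mixtures are obtained without sensitivity assumptions. Optimality is known to be attainable for static decisions with convex risk [7], and bandit convex optimization [8] covers the open-loop, expected-loss version of our problem. These methods pay for the dimension of the decision, which is infinite for feedback policies.

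Learning feedback under multiplicative noise has been studied for quadratic costs [9], [10], where two moments of the noise determine the optimal policy. Convex costs are treated in [11], with finitely many unknown drift parameters. In our setting the optimal policy can depend on the whole noise law. To our knowledge, no polynomial sample bound was known for it.

The closest method is that of Ross and Bagnell [12], who also alternate planning with no-regret model fitting. Their guarantee needs an exploration distribution that covers the comparison policy, and our main step shows that convexity removes this need. We use entropy-regularized planning [13] and exponentiated gradient updates [14]. Our comparison argument is a nonanticipative form of displacement interpolation [15], and its temperature term is familiar from simulated annealing [16].

## II. Problem Statement

Consider the system
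$$x(t+1)=f_t(x(t),u(t),\xi_t),\qquad t=0,\dots,T-1,\qquad x(0)=x_0. \tag{1}$$
The input $u(t)$ lies in a compact convex set $U_t\subset\mathbb R^{m_t}$ with nonempty interior. Write $U=\prod_tU_t$ and $d=\sum_tm_t$. The variables $\xi_t$ are independent, take values in a known Borel set $S$, and have arbitrary unknown laws $\mu_t$. The Borel maps $f_t$ are known. Relative to any nominal model $\hat f$, the disturbance $w(t)=x(t+1)-\hat f(t,x(t),u(t))$ has an unknown law that depends on $x(t)$ and $u(t)$, as in [1].

In one *run*, we choose a policy and observe the states and inputs. Each run uses fresh noise, and **the variables $\xi_t$ are never observed**. The main example is
$$x(t+1)=A_tx(t)+B_tu(t)+b_t,\qquad \xi_t=(A_t,B_t,b_t), \tag{2}$$
where a transition reveals the action of the random matrix on only one vector.

The loss is $\phi(x(T))$ for a known Borel function $\phi$ with values in $[0,M]$. Running costs are included by storing their sum in the state. Let $L(\mathbf u,\boldsymbol\xi)$ be the loss produced by $\mathbf u\in U$ and $\boldsymbol\xi\in S^T$, and let $J(\pi)$ be the expected loss of a policy $\pi$.

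Call a Borel map $\mathbf v:S^T\to U$ *nonanticipative* if $v(t)$ depends only on $\xi_0,\dots,\xi_{t-1}$. The *performatively optimal value* is
$$J^*=\inf_{\mathbf v\text{ nonanticipative}}\mathbb E\,L(\mathbf v(\boldsymbol\xi),\boldsymbol\xi).$$
Every deterministic feedback policy induces such a map, and a randomized policy induces a mixture of them. Hence $J(\pi)\ge J^*$ for every policy. We first minimize the expected loss, and in Section IV-D we turn to high-probability bounds of the kind sought in [1].

Refining confidence sets does not find the optimum in this class. Take $x(1)=-1+u+a\xi u$, with a random sign $\xi$, $a\ge2$, $|u|\le1$ and loss $x(1)^2+u^2$. The robust input for a noise radius $r$ is $\min\{1,(1+r)/2\}$. Starting from the nominal input $1/2$, the iteration of [1] therefore stops at $u=1$, with loss $1+a^2$. The input $u=0$ has loss $1$.

## III. Methods

### A. Randomized Planning

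A *model* is a sequence $\nu=(\nu_0,\dots,\nu_{T-1})$ of laws on $S$. Fix a temperature $\tau>0$, and let $\lambda_t$ be the uniform probability measure on $U_t$. Starting from $V_T=\phi$, define
$$Q_t(x,u)=\int V_{t+1}(f_t(x,u,\xi))\,\nu_t(d\xi),\qquad V_t(x)=-\tau\log\int e^{-Q_t(x,u)/\tau}\,\lambda_t(du). \tag{3}$$
The policy $\pi_\nu$ draws $u(t)$ with density
$$\exp\big((V_t(x(t))-Q_t(x(t),u))/\tau\big) \tag{4}$$
with respect to $\lambda_t$.

### B. Iterative Refinement of the Noise Model

The method takes a finite set $S_0\subset S$, a temperature $\tau$ and a step size $\eta$.

**Algorithm 1.** Initialize each $\nu_t^1$ to be uniform on $S_0$. For $i=1,\dots,K$:

1. **Planning.** Solve (3) for $\nu^i$, and set $\pi_i=\pi_{\nu^i}$.
2. **Sampling.** Run $\pi_i$ once on the true system.
3. **Refinement.** For each $t$ and each $\xi\in S_0$, set
$$g_t^i(\xi)=\frac{\big[Q_t(x(t),u(t))-V_{t+1}(x(t+1))\big]\,V_{t+1}(f_t(x(t),u(t),\xi))}{M^2},$$
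and update $\nu_t^{i+1}(\xi)\propto\nu_t^i(\xi)e^{-\eta g_t^i(\xi)}$.

### C. Performatively Stable Models

The one-step prediction error of a model is
$$e_t(x,u)=\int V_{t+1}(f_t(x,u,\xi))\,\mu_t(d\xi)-Q_t(x,u).$$

**Definition 1 (Performatively stable model).** The *residual* of $\nu$ is
$$\mathcal R(\nu)=\mathbb E\Big[\Big(\sum_{t=0}^{T-1}e_t(x(t),u(t))\Big)^2\Big],$$
where the trajectory is generated by $\pi_\nu$ on the true system. The model is *performatively stable* if $\mathcal R(\nu)=0$.

The residual tests the model only on the trajectories that the model itself induces. Without randomization, such a test would be useless. For example, let $x(1)=\xi u$ with $u\in[0,1]$ and loss $1+x(1)$. If the truth is $\xi=-1$ and the model says $\xi=1$, the model's optimal input $u=0$ never exposes the error. This is the classical obstacle of closed-loop identification [17].

## IV. Main Results

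We first show that a small residual implies global near-optimality. We then bound the residuals of Algorithm 1, derive a distribution-free guarantee, and examine the limits of these results.

### A. Preliminaries

Write $\|\mathbf u\|=\max_t|u(t)|/\operatorname{diam}U_t$. The symbols $C$ and $c_0$ denote positive universal constants.

**Assumption 1 (Convexity).** For each $\boldsymbol\xi\in S^T$, the function $L(\cdot,\boldsymbol\xi)$ is convex on $U$.

**Assumption 2 (Lipschitz continuity).** For all $\mathbf u,\mathbf u'\in U$ and $\boldsymbol\xi\in S^T$,
$$|L(\mathbf u,\boldsymbol\xi)-L(\mathbf u',\boldsymbol\xi)|\le M\|\mathbf u-\mathbf u'\|.$$

**Assumption 3 (Covering).** For each $\epsilon\in(0,1]$, we know a finite set $S_\epsilon\subset S$ with the following property. There is a Borel rounding map $\xi\mapsto[\xi]\in S_\epsilon$ such that replacing any one $\xi_t$ by $[\xi_t]$ always changes $L$ by at most $\epsilon M$. We write $H(\epsilon)=\max\{1,\log|S_\epsilon|\}$.

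None of these assumptions restricts the laws $\mu_t$ on $S$. They are not comparable with those of [1], which need no latent description of the noise but require weak dependence, strong convexity and alignment.

**Lemma 1 (Regularity of the value functions).** *Fix a model, and regard $V_t(x(t))$ and $Q_t(x(t),u(t))$ as functions of $(\mathbf u,\boldsymbol\xi)$ through (1). They take values in $[0,M]$. Each inherits from $L$ the bound in Assumption 2 and the rounding bound in Assumption 3, whenever $L$ satisfies it. The same holds if $V_t$ is defined by $\min_uQ_t$.*

*Proof.* These functions are obtained from $L$ by eliminating the later variables in reverse order. A noise variable is eliminated by averaging, and an input by the soft minimum in (3) or by a minimum. Each operation is monotone, fixes constant functions and commutes with adding constants. It therefore preserves the range $[0,M]$ and does not increase supremum distances. Apply this to the two functions of the later variables obtained from two choices of the earlier ones. ∎

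### B. Relating Performatively Stable Models to Performatively Optimal Control

**Theorem 1 (Stability implies optimality).** *For system (1) under Assumptions 1 and 2, every model $\nu$ and every $\tau>0$ satisfy*
$$J(\pi_\nu)-J^*\le 2d\tau+\frac{4TM}{\tau^2}\,\mathcal R(\nu).$$

The optimal policy may visit states that $\pi_\nu$ almost never sees. We therefore move the inputs of $\pi_\nu$ only a small fraction of the way toward those of a comparison policy. The displaced process has a bounded likelihood ratio, while convexity ensures that it gains that fraction of the possible improvement. The displaced process appears only in the proof and is never run.

*Proof.* The claim is trivial if $2d\tau\ge M$. Otherwise put $s=\tau/(4TM)$, so that $ds<1/8$. Define two functions of $(\mathbf u,\boldsymbol\xi)$:
$$\mathcal A=\sum_t\big[Q_t(x(t),u(t))-V_t(x(t))\big],\qquad \mathcal E=\sum_te_t(x(t),u(t)).$$

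*Step 1: a loss identity.* Consider any random input sequence for which, at each $t$, the variable $\xi_t\sim\mu_t$ is independent of $(u(0),\dots,u(t),\xi_0,\dots,\xi_{t-1})$. Then
$$\mathbb E\,V_{t+1}(x(t+1))=\mathbb E\,(Q_t+e_t)(x(t),u(t)).$$
Subtracting $\mathbb EV_t(x(t))$ and summing over $t$ gives
$$\mathbb EL=V_0(x_0)+\mathbb E\mathcal A+\mathbb E\mathcal E. \tag{5}$$

*Step 2: displacement.* From now on, let $(\mathbf u,\boldsymbol\xi)$ be generated by $\pi_\nu$ on the true system. By (4), its law $P$ has density $e^{-\mathcal A/\tau}$ with respect to $\bigotimes_t\lambda_t\otimes\bigotimes_t\mu_t$. Fix a nonanticipative $\mathbf v$ and set
$$\mathbf u^s=(1-s)\mathbf u+s\,\mathbf v(\boldsymbol\xi).$$
The pair $(\mathbf u^s,\boldsymbol\xi)$ also satisfies the independence condition of Step 1. Let $P^s$ be its law.

For fixed $\boldsymbol\xi$, the map $\mathbf u\mapsto\mathbf u^s$ sends $U$ into $U$ and has Jacobian $(1-s)^d$. Thus $r=dP^s/dP$ vanishes outside the image of this map, and on the image
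$$r(\mathbf u^s,\boldsymbol\xi)=(1-s)^{-d}\exp\Big(\frac{\mathcal A(\mathbf u^s,\boldsymbol\xi)-\mathcal A(\mathbf u,\boldsymbol\xi)}{\tau}\Big). \tag{6}$$
Since $\|\mathbf u^s-\mathbf u\|\le s$, Lemma 1 bounds the difference of the two values of $\mathcal A$ by $2TMs=\tau/2$. Also, $-d\log(1-s)\le 8ds/7\le1/7$. Therefore
$$0\le r\le e^{9/14}<2.$$

*Step 3: the displacement cannot gain much.* Taking logarithms and expectations in (6) gives
$$\mathbb E\big[\mathcal A(\mathbf u^s,\boldsymbol\xi)-\mathcal A(\mathbf u,\boldsymbol\xi)\big]=\tau\,\mathbb E_P[r\log r]+\tau d\log(1-s).$$
Apply (5) to both processes and use $\mathbb E_Pr=1$. This yields
$$\mathbb EL(\mathbf u^s,\boldsymbol\xi)-J(\pi_\nu)=\tau d\log(1-s)+\mathbb E_P\big[\tau(r\log r-r+1)+(r-1)\mathcal E\big].$$
On $[0,2]$ we have $r\log r-r+1\ge(r-1)^2/4$. Completing the square shows that the last integrand is at least $-\mathcal E^2/\tau$. Hence
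$$\mathbb EL(\mathbf u^s,\boldsymbol\xi)-J(\pi_\nu)\ge-2ds\tau-\mathcal R(\nu)/\tau. \tag{7}$$

*Step 4: convexity.* By Assumption 1, the left side of (7) is at most $s\,[\mathbb EL(\mathbf v(\boldsymbol\xi),\boldsymbol\xi)-J(\pi_\nu)]$. Divide by $s$ and take the infimum over $\mathbf v$. ∎

### C. Finite Sample Results

For a budget of $K$ runs, set
$$\epsilon=K^{-1/4},\quad S_0=S_\epsilon,\quad H=H(\epsilon),\quad \eta=\sqrt{2H/K},\quad \tau=2TMd^{-1/3}(H/K)^{1/6}. \tag{8}$$
Let $e_t^i$ be the prediction error of $\nu^i$ at the state and input visited at time $t$ of run $i$.

**Lemma 2 (Prediction error).** *Under Assumption 3 and the choices (8), for each $t$,*
$$\frac1K\sum_{i=1}^K\mathbb E\,(e_t^i)^2\le4M^2\sqrt{H/K}.$$
*This remains true if $V_t=\min_uQ_t$ is used, and if each run uses any policy chosen from the earlier data.*

*Proof.* Let $\bar\mu_t$ be the law of $[\xi_t]$, and write $\langle\nu,g\rangle=\int g\,d\nu$. Since $|g_t^i|\le1$, Hoeffding's lemma gives
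$$\mathrm{KL}(\bar\mu_t\|\nu_t^{i+1})-\mathrm{KL}(\bar\mu_t\|\nu_t^i)\le-\eta\langle\nu_t^i-\bar\mu_t,g_t^i\rangle+\eta^2/2.$$
The initial divergence is at most $H$. Summing over $i$ gives
$$\sum_i\langle\nu_t^i-\bar\mu_t,g_t^i\rangle\le H/\eta+\eta K/2=\sqrt{2HK}. \tag{9}$$

Condition on everything up to and including the choice of $u(t)$ in run $i$, and abbreviate $(x,u)=(x(t),u(t))$. Then
$$M^2\langle\nu_t^i-\bar\mu_t,g_t^i\rangle=\big[Q_t(x,u)-V_{t+1}(x(t+1))\big]\Big[Q_t(x,u)-\int V_{t+1}(f_t(x,u,\xi))\,\bar\mu_t(d\xi)\Big].$$
The first factor has conditional mean $-e_t^i$. The second is determined by the conditioning, and by Lemma 1 it equals $-e_t^i+\rho$ with $|\rho|\le\epsilon M$. The conditional mean of the product is therefore
$$(e_t^i)^2-\rho\,e_t^i\ge\tfrac12\big[(e_t^i)^2-\epsilon^2M^2\big].$$
Taking expectations in (9) bounds the average in the lemma by $M^2(2\sqrt{2H/K}+K^{-1/2})\le4M^2\sqrt{H/K}$. ∎

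**Theorem 2 (Convergence to the performative optimum).** *For system (1) under Assumptions 1–3, and for all laws $\mu_t$ on $S$, Algorithm 1 with parameters (8) satisfies*
$$\frac1K\sum_{i=1}^K\mathbb EJ(\pi_i)-J^*\le8MTd^{2/3}(H/K)^{1/6}.$$
*In particular, a uniformly chosen iterate has expected excess loss at most $\delta$ once $K\ge Hd^4(8MT/\delta)^6$.*

*Proof.* By the Cauchy–Schwarz inequality and Lemma 2, the average of $\mathbb E\mathcal R(\nu^i)$ is at most $4T^2M^2\sqrt{H/K}$. Theorem 1 then bounds the average excess loss by
$$2d\tau+16T^3M^3\tau^{-2}\sqrt{H/K}.$$
With $\tau$ as in (8), each term equals $4MTd^{2/3}(H/K)^{1/6}$. ∎

**Corollary 1 (Multiplicative noise).** *Consider (2) with $n$ states, $m$ inputs, $|x_0|\le1$, inputs in the unit ball, and convex 1-Lipschitz stage and terminal costs. Let the triples $(A_t,B_t,b_t)$ be independent across time, with arbitrary laws on a known compact set $S$. Suppose that $\|B\|\le1$ and $|b|\le1$ on $S$, and that every product of at most $T$ matrices $A$ from $S$ has operator norm at most $G$, where $G\ge1$. Then the average expected excess loss of Algorithm 1 over the best feedback policy is at most*
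$$C\,G\,m^{2/3}T^{11/3}\Big(\frac{n(n+m)\log(2GK)}{K}\Big)^{1/6}.$$

*Proof.* For fixed $\boldsymbol\xi$, the states are affine in $\mathbf u$, which gives Assumption 1. They satisfy $|x(t)|\le G(1+2T)$, so the loss ranges over an interval of length $O(GT^2)$. A change $\Delta\mathbf u$ changes the loss by at most $(GT+1)\sum_t|\Delta u(t)|$. After adding a constant to the loss, we may thus take $M=CGT^2$ in Assumption 2.

A change of operator norm $\Delta$ in one matrix $[A_t\ B_t\ b_t]$ changes the loss by $O(G^2T^2\Delta)$. A net of $S$ with spacing $\epsilon/(CG)$ therefore satisfies Assumption 3. The volume bound for nets gives $H(\epsilon)=O(n(n+m)\log(2G/\epsilon))$. Apply Theorem 2 with $d=mT$. ∎

The corollary needs no nominal model, and the random part of the dynamics may be as large as the dynamics themselves.

### D. Distribution-Free Guarantees

We now seek a policy together with a bound on its loss that holds with probability $1-p$. Recall from [18] that
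$$\mathrm{CVaR}_a(\pi)=\min_{\theta\in[0,M]}\big\{\theta+a^{-1}\mathbb E_\pi(L-\theta)_+\big\}$$
is at least the quantile $q_a(\pi)=\min\{c:\mathbb P_\pi(L>c)\le a\}$.

**Theorem 3 (Near-optimal guarantee).** *Consider system (1) under Assumptions 1–3. Let $p,\alpha\in(0,1)$ and $\delta\in(0,M]$, and let $K\ge C\,H(K^{-1/4})\,d^4\big(MT/(p\delta)\big)^6$. With*
$$O\big((K+p^{-1}\log(2/\alpha))\log(2/\alpha)\big)$$
*runs, one can find a randomized feedback policy $\hat\pi$ and a number $\hat c$ such that, with probability at least $1-\alpha$:*

1. *$\mathbb P_{\hat\pi}(L\le\hat c)\ge1-p$;*
2. *$\hat c\le\inf_\pi\mathrm{CVaR}_{p/2}(\pi)+\delta$;*
3. *$\hat c\le c+2\delta$ whenever some policy satisfies $\mathbb P_\pi(L>c)\le p\delta/(2M)$.*

A worst-case loss over a valid confidence set is a number $c$ of the kind in item 3. Thus $\hat c$ exceeds by at most $2\delta$ the performatively optimal value of [1], taken at the stricter level $p\delta/(2M)$. The same comparison holds for feedback policies and for confidence sets of any shape.

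*Proof.* Add a noiseless initial step that chooses $\theta\in[0,M]$ and stores it in the state. Use the loss
$$L'=\theta+(2/p)(L-\theta)_+.$$
This loss is jointly convex in $(\theta,\mathbf u)$. Assumptions 1–3 hold for it with horizon $T+1$, input dimension $d+1$, scale $4M/p$ and the same sets $S_\epsilon$. Its optimal value $J'^*$ is at most $\mathrm{CVaR}_{p/2}(\pi)$ for every policy $\pi$.

Run Algorithm 1 on this problem and choose a uniform iterate. Draw $\theta$ from its first step and freeze it. The remaining steps form a policy $\pi$ for the original system, and Theorem 2 gives
$$\mathbb E\big[\mathrm{CVaR}_{p/2}(\pi)-J'^*\big]\le\delta/2.$$
The difference is nonnegative, so it is at most $\delta$ with probability at least $1/2$. Repeat the procedure independently $R=\lceil\log_2(2/\alpha)\rceil$ times. With probability at least $1-\alpha/2$, some candidate has $\mathrm{CVaR}_{p/2}(\pi)\le J'^*+\delta$.

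Next, run each candidate $N=\lceil32p^{-1}\log(4R/\alpha)\rceil$ times. Let $c(\pi)$ be the least number exceeded by at most $3Np/4$ of its observed losses. We have $\mathbb P_\pi(L>q_{p/2})\le p/2$ and $\mathbb P_\pi(L\ge q_p)\ge p$. By the multiplicative Chernoff bounds,
$$q_p(\pi)\le c(\pi)\le q_{p/2}(\pi)$$
holds for all candidates, except with probability $2Re^{-Np/32}\le\alpha/2$.

Return the candidate with the smallest $c(\pi)$, and let $\hat c$ be that value. Items 1 and 2 follow. For item 3, choosing $\theta=\min\{c,M\}$ shows that the policy in question has $\mathrm{CVaR}_{p/2}\le c+\delta$. ∎

### E. Necessity of Convexity and Independence

Neither structural hypothesis can simply be dropped. Moreover, Theorem 2 cannot be obtained by first learning the loss of every control. The construction hides one direction in a Gaussian law, in the spirit of [19].

**Theorem 4 (Exponential lower bounds).** *For all large $m$, there are three families of linear systems with scalar state, at most $m$ inputs per step, $M=O(m^2)$ and $H(\epsilon)=O(m\log(m/\epsilon))$, on which every method using at most $e^{m/8}$ runs fails as follows.*

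*(a) In the first family, $T=1$ and only Assumption 1 is dropped. On some member, the returned policy has expected excess loss at least $1/3$.*

*(b) In the second, $T=2$ and only independence across time is dropped. On some member, the expected excess loss over the best state feedback is at least $1/3$.*

*(c) In the third, $T=1$ and all hypotheses hold. On some member, the probability of estimating the expected losses of all inputs simultaneously to within $1/4$ is less than $2/3$.*

*Proof.* Let $\theta$ be uniform on the unit sphere of $\mathbb R^m$. Given $\theta$, draw $\zeta\sim N(0,I_m)$ and a sign $b$ with
$$\mathbb E[b\mid\zeta]=\sin(\sqrt m\,\langle\theta,\zeta\rangle).$$
To keep the noise bounded, replace $\zeta$ by zero when $|\zeta|>2\sqrt m$. This event has probability at most $e^{-m/2}$. In each family the latent variable is $(\zeta,b)$, the first input satisfies $|u|\le1$, and a run reveals at most the pair $(b,\langle u,\zeta\rangle)$.

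For $u\ne0$, let $\rho=\langle u,\theta\rangle/|u|$ and $y=\langle u,\zeta\rangle/|u|$. Before truncation,
$$\mathbb E[b\mid y]=e^{-m(1-\rho^2)/2}\sin(\sqrt m\,\rho y).$$
Call $u$ *blind* if $u=0$ or $\rho^2\le1/2$. For a blind input, the observed pair is within total variation $2e^{-m/4}$ of a reference law in which $\zeta$ is Gaussian and $b$ is an independent fair sign.

Under the reference law, the transcript of the method is independent of $\theta$. By the spherical cap bound, each of its first inputs fails to be blind with probability at most $2e^{-m/4}$. Couple the true and reference experiments run by run, including one test run of the returned policy. With $K\le e^{m/8}$ learning runs, they agree except with probability $4(K+1)e^{-m/4}=o(1)$.

(a) Take $x(1)=b\langle\zeta,u\rangle$ and loss $1+\sin(\sqrt m\,x(1))$. The input $-\theta$ has expected loss $1/2+o(1)$. Under the reference law every input has expected loss $1$. The method's expected loss, averaged over $\theta$, is therefore $1-o(1)$.

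(b) Use the same latent variable in both steps. Take $x(1)=\langle\zeta,u(0)\rangle$ and $x(2)=b\,u(1)$ with $|u(1)|\le1$. The loss $1+x(2)$ is affine in the inputs. The feedback $u(0)=\theta$, $u(1)=-\sin(\sqrt m\,x(1))$ has expected loss $1/2+o(1)$. As in (a), the method's expected loss is $1-o(1)$.

(c) Use the dynamics of (a) with the convex loss $1+mx(1)^2/2+\sin(\sqrt m\,x(1))$. The expected losses of the input $\theta$ under the parameters $\theta$ and $-\theta$ differ by $1-o(1)$. An estimate computed from the reference transcript can be uniformly $1/4$-accurate for at most one of these two parameters. The average success probability is thus at most $1/2+o(1)$.

In each family, the bounds on $M$ and $H$ follow from $|\zeta|\le2\sqrt m$ and a net of this ball. ∎

### F. Dependence on the Number of Runs

Under our assumptions the parametric rate $K^{-1/2}$ is unattainable. For each fixed horizon $T\ge2$, the optimal exponent is $1/4$.

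**Theorem 5 (Optimal exponent at a fixed horizon).**

*(a) For every $K$, there is a problem of the form (1) satisfying Assumptions 1–3, with $T=2$, scalar inputs, $M=2$ and $H=O(\log2K)$, on which every method using $K$ runs has worst-case expected excess loss at least $c_0K^{-1/4}$.*

*(b) Under Assumptions 1–3, with $m=\max_tm_t$ and $H=H(K^{-1/4})$, there is a method that uses $K$ runs and returns a policy with expected excess loss at most*
$$M\,(2m\log(eK))^{CT}(H/K)^{1/4}.$$

*Proof.* (a) Let $D\ge2$ be the least integer with $4^D\ge6K$, and put $\Delta=2^{-D/2}$. Take $S=\{0,1\}^D\times\{\pm1\}$. The first step ignores its input and produces a uniform state $a\in\{0,1\}^D$. With $\xi_1=(z,b)$ and $|u(1)|\le1$, set
$$x(2)=b(-1)^{\langle z,a\rangle}u(1),$$
and use the loss $1+x(2)$.

Choose independent uniform signs $\sigma_a$. By Parseval's identity and the Cauchy–Schwarz inequality, the Walsh coefficients $\gamma_z$ of $a\mapsto\Delta\sigma_a$ satisfy $\sum_z|\gamma_z|\le2^{D/2}\Delta=1$. Put mass $|\gamma_z|$ at $(z,\operatorname{sign}\gamma_z)$, and split the remaining mass equally between $(0,1)$ and $(0,-1)$. Under this law of $\xi_1$, a run reveals at most $a$ and a sign with mean $\Delta\sigma_a$.

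Flipping one $\sigma_a$ changes the law of the data by a Kullback–Leibler divergence of at most
$$K2^{-D}\Delta\log\frac{1+\Delta}{1-\Delta}\le3K\Delta^4\le\tfrac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. If $\bar u_a$ is the mean input of the returned policy at $a$, it follows that $\mathbb E[\sigma_a\bar u_a]\ge-1/2$. The expected excess loss is therefore
$$\Delta\,2^{-D}\sum_a\mathbb E[1+\sigma_a\bar u_a]\ge\Delta/2\ge c_0K^{-1/4}.$$

(b) Rescale so that $M=1$ and $\operatorname{diam}U_t=1$. We use the following consequence of Bubeck and Eldan [20, Theorem 1]. Let $h\ge0$ be convex and 1-Lipschitz on a convex body in $\mathbb R^m$ of diameter at most one, and let $\rho\in(0,1]$. Then there is a probability measure $\chi$ such that
$$\int|h-h'|\,d\chi\ge\rho\,(2m\log(e/\rho))^{-C}$$
for every convex 1-Lipschitz $h'$ with $\min h'<-\rho$.

Let $\mathcal F_t$ be the compact class of convex 1-Lipschitz functions from $U_t$ to $[0,1]$, and put $\epsilon=K^{-1/4}$. For $h\in\mathcal F_t$, average the measures above for $h-\min h$ over dyadic $\rho\in[\epsilon/2,1]$. Mix the result in equal proportions with a point mass at a minimizer of $h$. The resulting measure $\chi_h$ satisfies
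$$|\min h-\min h'|\le\epsilon+\kappa\int|h-h'|\,d\chi_h\qquad\text{for all }h'\in\mathcal F_t, \tag{10}$$
where $\kappa=(2m\log(eK))^C$. Indeed, the point mass handles the case $\min h'\ge\min h$. If $\min h-\min h'>\epsilon$, use a dyadic $\rho$ that is less than this difference and at least half of it.

Now use $V_t=\min_uQ_t$ in Algorithm 1, and let $Q_t^*,V_t^*$ be the corresponding functions for $\mu$. Averaging and partial minimization preserve convexity. Together with Lemma 1, this puts $Q_t(x,\cdot)$ and $Q_t^*(x,\cdot)$ in $\mathcal F_t$ at every reachable state.

At state $x$, choose the member $h$ of a fixed finite $(\epsilon/\kappa)$-net of $\mathcal F_t$ nearest to $Q_t(x,\cdot)$, and draw the input from $\chi_h$. Under this exploration policy, (10) shows that $D_t=\mathbb E|V_t-V_t^*|(x(t))$ satisfies
$$D_t\le3\epsilon+\kappa\big(\mathbb E|e_t|+D_{t+1}\big),\qquad D_T=0. \tag{11}$$

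Let $\pi'$ always play the chosen minimizer of $h$, which is $2\epsilon$-optimal for $Q_t(x,\cdot)$. Its trajectory law is at most $2^T$ times that of the exploration policy. Identity (5) also holds for these value functions. It gives $V_0^*(x_0)\le J^*$, and then
$$J(\pi')-J^*\le D_0+2T\epsilon+2^T\sum_t\mathbb E|e_t|.$$
Return $\pi'$ for a uniformly chosen iterate. By Lemma 2, the average of each $\mathbb E|e_t|$ is at most $2(H/K)^{1/4}$. Unrolling (11) completes the proof. ∎

Part (b) loses a factor $\kappa$ at every time step, so its bound is exponential in the horizon. Theorem 1 avoids this loss by comparing whole trajectories at once, and this is what makes Theorems 2 and 3 polynomial.

## V. Conclusion

For systems with independent latent noise and a bounded, Lipschitz loss that is convex in the inputs, refining a noise model on its own randomized trajectories approaches the optimum over all feedback policies. The number of runs is polynomial in the horizon, the input dimension, the metric entropy of the noise set and $M/\delta$, however strongly the disturbance depends on the control.

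Several limitations remain. Planning and reweighting may take exponential time. The scale $M$ can grow exponentially with the horizon for unstable plants. The guarantee in Theorem 3 covers the returned policy, not the learning runs. Finally, we do not know whether the exponent $1/4$ can be attained with polynomial dependence on the horizon.
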